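# Eigenphases and Transmission Eigenvalues of the Scattering Matrix in the Invariant and Crossover Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scattering matrix of a cavity with two leads carries two spectra, its eigenphases and its transmission eigenvalues $T_k$. We ask how far one restricts the other. For arbitrary numbers of channels we find all pairs of spectra that can occur together. In terms of the eigenphases and the angles $2\arcsin\sqrt{T_k}$ they form a convex polyhedron, given by inequalities from quantum Schubert calculus. The polyhedron is the same in the orthogonal, unitary and symplectic classes, Kramers pairs being counted once. It yields in closed form the largest value of each $T_k$ at given eigenphases. For the circular unitary ensemble with $n\ge3$ channels in total we also obtain the joint distribution of the two spectra, whose maximal correlation is $(n^2-1)^{-1/2}$. For the Brownian orthogonal-unitary and symplectic-unitary crossovers we determine the support of the joint distribution and give exact identities between averages over the two spectra.

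PACS numbers: 73.23.-b, 05.45.Mt, 02.10.Yn

## 1. Introduction

Coherent transport through a chaotic cavity is described by its unitary scattering matrix $S$ [1]. In the presence of time-reversal symmetry $S$ is symmetric or self-dual, according to whether spin is conserved. Random matrix theory accordingly uses the circular orthogonal, symplectic and unitary ensembles (OE, SE and UE).

Two spectra are attached to $S$. The eigenphases are the scattering phase shifts, and do not depend on how the channels are divided between the leads. The transmission eigenvalues do depend on this division, and determine the conductance and the shot noise.

The gradual breaking of time-reversal symmetry has been solved for each spectrum separately. Pandey and Shukla treated the eigenphases [2]. Frahm and Pichard treated the transmission eigenvalues for equal leads in the OE-UE crossover [3]. Kumar and Pandey solved both the OE-UE and SE-UE crossovers for arbitrary leads [4]. They attribute the difficulty of the transmission problem to the lack of a direct relation between the two spectra. This raises the question of what relation there is.

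The corresponding question for Hermitian matrices has been answered. Li and Poon [5] found all inequalities between the eigenvalues of such a matrix and the singular values of an off-diagonal block. Fomin, Fulton, Li and Poon [6] give this result also for real symmetric matrices, and extend it to singular values. Paradan [7] has studied these cones using the real convexity theorem of O'Shea and Sjamaar [8].

For unitary matrices, Agnihotri and Woodward [9] and Belkale [10] determined the possible spectra of a product. Real versions of their theorem are due to Falbel and Wentworth [11] and Schaffhauser [12]. These concern involutions of maximal rank, which the division into two leads is not when there are more than two channels. The condition for a unitary matrix with given spectrum to have a vanishing diagonal block is also known [13, 14]. To our knowledge the full problem for the scattering matrix has not been considered.

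Our purpose is to solve it, in all three symmetry classes and for arbitrary leads. The main difficulty is to construct a *symmetric* unitary matrix with both spectra prescribed. It then follows that every pair of spectra which can occur with broken time-reversal symmetry can also occur with the symmetry intact. We complement these exact constraints with statistical results for the UE and the crossovers.

Section 2 fixes the notation. Section 3 contains the main theorem, and section 4 the explicit bounds that follow from it. Section 5 deals with the joint distribution in the UE, and section 6 with the two crossovers. We compare with earlier results in section 7 and conclude in section 8. The longer proofs are in the appendices.

## 2. The Two Spectra of the Scattering Matrix

Let the leads have $N_1,N_2\ge1$ channels, and put $n=N_1+N_2$ and $N=\min(N_1,N_2)$. We write

$$
S=\begin{pmatrix} r&t'\\ t&r'\end{pmatrix},\qquad 
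\sigma=\begin{pmatrix}1_{N_1}&0\\0&-1_{N_2}\end{pmatrix}.
$$

The transmission eigenvalues are the squares of the $N$ singular values of $t$, and the conductance is $g=\sum_kT_k$. We define the *transmission angles* by

$$
T_k=\sin^2(\varphi_k/2),\qquad \pi\ge\varphi_1\ge\dots\ge\varphi_N\ge0. \tag{1}
$$

The eigenvalues of $S$ are $e^{i\theta_j}$, labelled periodically so that

$$
\theta_1\le\dots\le\theta_n\le\theta_1+2\pi,\qquad \theta_{j+n}=\theta_j+2\pi. \tag{2}
$$

By the polar decomposition [1], $S=U_1OU_2$, where the unitary matrices $U_1,U_2$ commute with $\sigma$ and $O$ consists of $N$ plane rotations through the angles $\varphi_k/2$. Since $\sigma O^\dagger\sigma=O$, the matrix $S\sigma S^\dagger\sigma$ is conjugate to $O^2$. Its eigenvalues are therefore

$$
e^{\pm i\varphi_1},\dots,e^{\pm i\varphi_N},\qquad 1\ \ (n-2N\text{ times}), \tag{3}
$$

and they determine the $T_k$. This is the multiplicative form of the matrix $Z-\sigma Z\sigma$ used in the Hermitian problem [5, 6].

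## 3. Inequalities between Eigenphases and Transmission Angles

The inequalities are indexed by integers that can be computed from Slater determinants. For $1\le m\le N$ let

$$
\Delta(j_1,\dots,j_m)=\det\big[z_a^{\,j_b-1}\big]_{a,b=1}^m .
$$

For an $m$-element set $J\subset\{1,\dots,n\}$, let $\Delta(J)$ be this determinant with the indices in increasing order, and put $J^*=\{n+1-j:j\in J\}$. To an $m$-element set $K\subset\{1,\dots,N\}$ we attach the Schur polynomial $s_K=\Delta(K^*)/\Delta(1,\dots,m)$. Multiply $\Delta(J)$ by $s_K$ and reduce with the rule $z_a^n=(-1)^{m-1}q$. The result has the form

$$
s_K\,\Delta(J)=\sum_{I,\;d\ge0}c(I,J,K;d)\,q^d\,\Delta(I), \tag{4}
$$

where $I$ runs over the $m$-element subsets of $\{1,\dots,n\}$. The coefficients are the quantum Littlewood-Richardson numbers, and are non-negative integers [15, 16].

**Theorem 1.** *Let $\varphi$ and $\theta$ be ordered as in (1) and (2). The following statements are equivalent.*

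*(a) Some unitary matrix has eigenphases $\theta$ and transmission angles $\varphi$.*

*(b) Some symmetric unitary matrix has eigenphases $\theta$ and transmission angles $\varphi$.*

*(c) For leads with $2N_1$ and $2N_2$ channels, some self-dual unitary matrix has the eigenphases $\theta$ and the transmission angles $\varphi$, each repeated twice.*

*(d) There are $S_1,S_2\in U(n)$, both with eigenphases $\theta$, such that $S_1S_2^\dagger$ has the eigenvalues (3).*

*(e) Whenever $K\subset\{1,\dots,N\}$ and $c(I,J,K;d)\ne0$,*

$$
\sum_{k\in K}\varphi_k\;\le\;\sum_{i\in I}\theta_i-\sum_{j\in J}\theta_j+2\pi d. \tag{5}
$$

*In (e) it is enough to keep the inequalities for which*

$$
I\cap J=\emptyset,\qquad \#\{(i,j)\in I\times J:\ i<j\}=md. \tag{6}
$$

Clearly (b) implies (a). It also implies (c), by taking $S\otimes1_2$. Taking $S_1=S$ and $S_2=\sigma S\sigma$ shows that (a) implies (d). In appendix A we deduce (e) from (d), and also from (c). The remaining step, that the inequalities selected by (6) imply (b), occupies appendices B to E.

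At fixed eigenphases the possible transmission angles thus fill a convex polytope. The angles enter (5) with positive signs only, so any of them may be lowered, subject to the ordering, while the eigenphases and the other angles are kept fixed. Moreover (d) does not refer to the leads. A set of $k$ nonzero transmission eigenvalues is therefore possible either for all divisions of the $n$ channels with $N\ge k$ or for none.

## 4. Bounds on the Transmission Eigenvalues

Two families of inequalities can be read off from (4). For $K=\{k\}$ we have $s_K=z_1^{n-k}$, which gives

$$
\varphi_k\le\theta_{j+n-k}-\theta_j\qquad\text{for all } j. \tag{7}
$$

For $K=\{1,\dots,m\}$ we have $s_K=(z_1\cdots z_m)^{n-m}$, which gives

$$
\varphi_1+\dots+\varphi_m\le\sum_{j\in J}(\theta_{j+n-m}-\theta_j)\qquad\text{for all }|J|=m. \tag{8}
$$

If the narrower lead has at most two channels, (7) and (8) are the complete list.

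**Theorem 2.** *Let $1\le k\le N$, and let $\delta_k=\min_j(\theta_{j+n-k}-\theta_j)$ be the length of the shortest arc containing $n-k+1$ eigenphases. In each of the cases (a), (b), (c), the largest value of $T_k$ at the given eigenphases is*

$$
\max T_k=\begin{cases}\sin^2(\delta_k/2),&\delta_k\le\pi,\\ 1,&\delta_k\ge\pi.\end{cases} \tag{9}
$$

*Proof.* The upper bound is (7). For the converse put $\varphi_1=\dots=\varphi_k=\min(\pi,\delta_k)$ and set the other angles to zero. By (d) we may assume that $N=k$.

Then $s_K=(z_1\cdots z_m)^{n-k}s_\nu$, where the partition $\nu$ fits in an $m\times(k-m)$ rectangle. The first factor advances every index of $\Delta(J)$ by $n-k$. The Schur polynomial $s_\nu$ occurs in $(z_1+\dots+z_m)^{|\nu|}$, and all quantum Littlewood-Richardson numbers are non-negative. Hence every term produced by $s_\nu$ is also produced by repeated multiplication by $z_1+\dots+z_m$.

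Each such multiplication advances one index by one step, with a factor $q$ when it passes from $n$ to $1$. This cannot decrease $\sum_I\theta_i+2\pi d$. The right side of (5) is therefore at least $\sum_{J}(\theta_{j+n-k}-\theta_j)\ge m\delta_k$, and (e) holds. ∎

For equal leads we obtain in addition

$$
\max\sum_{k=1}^N\varphi_k=\sum_{j=1}^N\min\big(\theta_{j+N}-\theta_j,\ 2\pi-\theta_{j+N}+\theta_j\big). \tag{10}
$$

The upper bound is (8), with $J$ containing the better of $j$ and $j+N$ for each $j$. It is attained by a direct sum of $2\times2$ scattering matrices with eigenphases $\theta_j,\theta_{j+N}$ and eigenvectors $(1,\pm1)/\sqrt2$.

## 5. Joint Distribution in the UE

We now ask how strongly the two spectra are correlated in a random cavity. Let $\lambda$ be a partition with at most $N$ parts. Denote by $\chi_\lambda(\theta)$ and $D_\lambda$ the character and the dimension of the representation of $U(n)$ with highest weight

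$$
(\lambda_1,\dots,\lambda_N,0,\dots,0,-\lambda_N,\dots,-\lambda_1).
$$

With the Jacobi polynomials that appear in [4], put

$$
\Phi_\lambda(T)=\text{const}\times\frac{\det\big[P^{\,0,|N_1-N_2|}_{\lambda_j+N-j}(2T_k-1)\big]_{j,k=1}^N}{\prod_{j<k}(T_j-T_k)},\qquad \Phi_\lambda(0)=1.
$$

The first nontrivial case is

$$
\chi_{(1)}=|\mathrm{tr}\,S|^2-1,\qquad \Phi_{(1)}=1-\frac{ng}{N_1N_2},\qquad D_{(1)}=n^2-1. \tag{11}
$$

**Theorem 3.** *Let $S$ belong to the UE with $n\ge3$, and let $P(\theta)$ and $P(T)$ be the separate densities of the two spectra. Their joint density is*

$$
P(\theta,T)=P(\theta)P(T)\sum_\lambda\chi_\lambda(\theta)\,\Phi_\lambda(T), \tag{12}
$$

*where the series converges in mean square with respect to $P(\theta)P(T)$.*

*The correlation coefficient between square-integrable functions of $\theta$ and of $T$ is at most $(n^2-1)^{-1/2}$ in modulus, with equality for $|\mathrm{tr}\,S|^2$ and $g$. Moreover, uniformly in $N_1$,*

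$$
\int\Big(\frac{P(\theta,T)}{P(\theta)P(T)}-1\Big)^2P(\theta)P(T)\,d\theta\,dT=\sum_{\lambda\ne0}\frac1{D_\lambda}=\frac1{n^2}+O(n^{-5/2}). \tag{13}
$$

The proof is in appendix F. By (13), the total variation distance from independence is at most $(1+o(1))/2n$. Thus for a large cavity in the UE the remark of [4] holds in a strong statistical sense. Nevertheless, by Theorem 1, the series in (12) vanishes almost everywhere outside the polyhedron (5).

## 6. OE-UE and SE-UE Crossovers

In the model of [2-4], $S(\tau)=S(0)U(\tau)$. Here $S(0)$ belongs to the OE or SE, and $U(\tau)$ is an independent Brownian motion on $U(n)$ starting at the identity. In the SE case $N_1$ and $N_2$ are even and both members of a Kramers pair are counted.

**Theorem 4.** *The support of the joint distribution of $(\theta,\varphi)$ is the polyhedron given by (1), (2) and (5). This holds for all $\tau\ge0$ in the OE-UE crossover and for all $\tau>0$ in the SE-UE crossover. In both crossovers, for all $\lambda$ and all $\tau,\tau'\ge0$,*

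$$
\langle\chi_\lambda(\theta)\rangle_{\tau+\tau'}=D_\lambda\,\langle\Phi_\lambda(T)\rangle_\tau\,\langle\Phi_\lambda(T)\rangle_{\tau'}. \tag{14}
$$

For $\tau>0$ the heat kernel on $U(n)$ is strictly positive, so the support is given by (a). The OE is supported on all symmetric unitary matrices, so its support is given by (b). Equation (14) is proved in appendix F.

The left side of (14) refers to the circular crossover of [2], and the right side to the Jacobi crossover of [4]. By (11), the simplest case is

$$
\big\langle|\mathrm{tr}\,S|^2\big\rangle_{2\tau}-1=(n^2-1)\Big(1-\frac{n\langle g\rangle_\tau}{N_1N_2}\Big)^2. \tag{15}
$$

The excess form factor is thus proportional to the square of the weak-localization correction at half the value of the crossover parameter.

## 7. Comparison with Earlier Results

Inserting the average conductance of [4] into (15) gives $\frac{n\mp1}{n\pm1}e^{-2n\tau}$, with the upper signs for the OE-UE crossover. At $\tau=0$ this reproduces the known values $\langle|\mathrm{tr}\,S|^2\rangle=2n/(n\pm1)$.

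By (9), $k$ perfectly transmitted channels are possible exactly when every closed half circle contains at least $k$ eigenvalues of $S$. For $k=N$ this is the criterion of [13, 14] for a vanishing diagonal block.

For $d=0$ the coefficients in (4) are ordinary Littlewood-Richardson numbers. The inequalities (5) are then those of Li and Poon (Theorem 1.7 of [6]), with $\varphi_k$ in place of twice the singular values. One might expect that it suffices to cut the circle at an arbitrary point and apply these Hermitian inequalities. This fails already for $N_1=N_2=3$.

To see this, measure angles in units of $2\pi/3$ and take $\theta=(0,0,1,1,2,2)$ and $\varphi=(\frac32,1,1)$, that is, $T=(1,\frac34,\frac34)$. Up to a shift, every cut gives the list $(0,0,1,1,2,2)$ or $(0,1,1,2,2,3)$. These can be split into pairs with differences $(2,1,1)$ and $(3,1,1)$ respectively. The Hermitian problem therefore has a solution in $2\times2$ blocks for every cut. But (8) with $J=\{1,3,5\}$ requires $\varphi_1+\varphi_2+\varphi_3\le3$, so no such scattering matrix exists.

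## 8. Conclusion

We have determined all constraints between the eigenphases and the transmission eigenvalues of a two-lead scattering matrix. They are linear in the transmission angles and do not depend on the symmetry class. For the UE we have also measured the statistical dependence of the two spectra, and for the crossovers we have related their averages.

We do not claim that the inequalities selected by (6) are irredundant. The joint density of the two spectra at finite $\tau$ also remains to be found.

## Appendix A. Necessity of the inequalities

In appendices A to E, $\theta_{\rm av}$ is the mean of $\theta_1,\dots,\theta_n$, and

$$
\alpha_j=\frac{\theta_{\rm av}-\theta_j}{2\pi},\qquad \gamma_k=\frac{\varphi_k}{2\pi}.
$$

Then $\alpha_1\ge\dots\ge\alpha_n\ge\alpha_1-1$ and $\sum\alpha_j=0$. Writing $\alpha_I=\sum_{i\in I}\alpha_i$ and so on, (5) becomes

$$
\alpha_I-\alpha_J+\gamma_K\le d. \tag{A.1}
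$$

We recall some standard facts [9, 15]. For $L=\{l_1<\dots<l_m\}$ and a complete flag $F$ in $\mathbb C^n$, the Schubert variety $\Omega_L$ consists of the $m$-planes $U$ with $\dim(U\cap F_{l_a})\ge a$ for all $a$. Let $E$ be the trivial bundle of rank $n$ on the Riemann sphere. Its subbundles $W$ of rank $m$ and degree $-d$ form a smooth variety, with tangent space $\mathrm{Hom}(W,E/W)$ of dimension

$$
m(n-m)+nd. \tag{A.2}
$$

Suppose that the codimensions of $\Omega_{L_1},\Omega_{L_2},\Omega_{L_3}$ add up to (A.2). The Gromov-Witten number $\langle L_1,L_2,L_3\rangle_d$ then counts the $W$ whose fibres at $z=1,-1,0$ lie in general translates of these varieties. Otherwise it is zero. By Kleiman's theorem [17], the solutions are transversal and lie in the open Schubert cells. The class of $\Omega_L$ corresponds to $\Delta(L^*)/\Delta(1,\dots,m)$, and the rim-hook rule [16] states that

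$$
c(I,J,K;d)=\langle I,J^*,K\rangle_d .
$$

We use the following result of [9, 10]. Write the eigenvalues of $A\in SU(n)$ as $e^{2\pi i\mu_l(A)}$, with $\mu_1\ge\dots\ge\mu_n\ge\mu_1-1$ and $\sum\mu_l=0$. If $A_1A_2A_3=1$ and $\langle L_1,L_2,L_3\rangle_d\neq0$, then

$$
\mu_{L_1}(A_1)+\mu_{L_2}(A_2)+\mu_{L_3}(A_3)\le d.
$$

**Proof that (d) implies (e).** Take $A_1=e^{i\theta_{\rm av}}S_1^\dagger$, $A_2=e^{-i\theta_{\rm av}}S_2$ and $A_3=S_2^\dagger S_1$. Then $\mu_l(A_1)=\alpha_l$, $\mu_l(A_2)=-\alpha_{n+1-l}$, and $\mu_k(A_3)=\gamma_k$ for $k\le N$. This gives (A.1). ∎

**Lemma A.** *Fix arbitrary flags, complete or partial, at $x=1,-1,0$, and let $W\subset E$ have degree $-d$. Let $O_x$ be the orbit of $W(x)$ under the stabilizer of the flag at $x$. Suppose that the restriction map*

$$
\mathrm{Hom}(W,E/W)\longrightarrow\bigoplus_x\big(\text{normal space of }O_x\text{ at }W(x)\big) \tag{A.3}
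$$

*is bijective. Then the degree $d$ Gromov-Witten number of the three Schubert varieties $\overline{O_x}$ is nonzero.*

*Proof.* The codimensions add up to (A.2), and $W$ is a transversal solution. By the implicit function theorem a solution exists for all nearby translates of the $O_x$. These include general translates. ∎

**Proof that (c) implies (e).** Let $c(I,J,K;d)\ne0$. For general flags there is a solution $W$ for which (A.3) is bijective. Consider $W\oplus W\subset E\oplus E$, with every subspace of the flags doubled. Its restriction map consists of four copies of (A.3), so it is bijective.

The orbit closures are now the Schubert varieties obtained by replacing each index $l$ by the pair $2l-1,2l$. By Lemma A, the doubled sets have a nonzero coefficient in degree $2d$. We already know that (a) implies (e) in dimension $2n$. The resulting inequality for the matrix in (c) is twice (5). ∎

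## Appendix B. A parabolic bundle with a symmetric pairing

The use of parabolic bundles follows [9, 10]. The new point is that our bundle must be real and carry a symmetric pairing, so its three flags are not in general position.

Let $\Pi\subset\mathbb R^{n+N}$ be the convex set defined by (1), (2) and the inequalities (5) that satisfy (6). By appendix A it contains every attainable pair. It therefore contains $(\theta,0)$ for every $\theta$, and a point $(\theta,\varphi)$ for every $\varphi$. Hence it has interior points.

The symmetric unitary matrices form a compact set, so it suffices to prove (b) on a dense subset of $\Pi$. We may thus assume that

$$
\alpha_1>\dots>\alpha_n>\alpha_1-1,\qquad \tfrac12>\gamma_1>\dots>\gamma_N>0,
$$

and that

$$
\alpha_I-\alpha_J+\sum_k\epsilon_k\gamma_k\notin\mathbb Z\qquad\text{for } I\ne J,\ \ |I|=|J|,\ \ \epsilon_k\in\{0,\pm1\}. \tag{B.1}
$$

A *parabolic bundle* is a holomorphic vector bundle $V$ on the sphere whose fibres at $x=1,-1,0$ carry decreasing filtrations $V(x)^{\ge w}$, indexed by real $w$. The jumps, with multiplicity, are the *weights*. Subbundles and quotients inherit filtrations. The parabolic degree $\operatorname{pdeg}V$ is $\deg V$ plus the sum of all weights. A *morphism* is a bundle map which sends each $V(x)^{\ge w}$ into $V'(x)^{\ge w}$.

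Give $\mathbb C^n$ the symmetric bilinear form $u^T\sigma v$, and let $\perp$ refer to this form. Take a real complete flag $F$ and a real isotropic flag $G_1\subset\dots\subset G_N$, with $\dim G_k=k$. The latter exists because $\sigma$ has signature $(N_1,N_2)$. We assign weights to the trivial bundle $E$ as follows.

| Point | Graded piece | Weight |
|---|---|---|
| $1$ | $F_j/F_{j-1}$ | $\alpha_j$ |
| $-1$ | $F_{j-1}^\perp/F_j^\perp$ | $-\alpha_j$ |
| $0$ | $G_k/G_{k-1}$ | $\gamma_k$ |
| $0$ | $G_N^\perp/G_N$ | $0$ |
| $0$ | $G_{k-1}^\perp/G_k^\perp$ | $-\gamma_k$ |

Then $\operatorname{pdeg}E=0$, any two weights at the same point differ by less than one, and

$$
E(x)^{\ge w}=\big(E(-x)^{>-w}\big)^\perp. \tag{B.2}
$$

For a subbundle $V$ define $V^\perp(z)=V(-z)^\perp$, and call $V$ *isotropic* if $V\subset V^\perp$. The fibre of $E/V^\perp$ at $z$ is dual to $V(-z)$. By (B.2), its weights at $x$ are the negatives of those of $V$ at $-x$. Hence

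$$
\operatorname{pdeg}V^\perp=\operatorname{pdeg}V. \tag{B.3}
$$

Suppose that an isotropic $V$ has the weights $\alpha_i$ $(i\in I)$ at $1$ and $-\alpha_j$ $(j\in J)$ at $-1$. Then $E/V^\perp$ has the weights $\alpha_j$ $(j\in J)$ at $1$. Since $V\subset V^\perp$ and the $\alpha_j$ are distinct, $I\cap J=\emptyset$. By (B.1),

$$
\operatorname{pdeg}V\ne0\quad\text{for every nonzero isotropic }V. \tag{B.4}
$$

We also need the following standard fact.

**Lemma B.** *Let $f:V\to V'$ be a morphism between subquotients of $E$, or direct sums of them, which is invertible at generic $z$. Then $\operatorname{pdeg}V\le\operatorname{pdeg}V'$. Equality holds only if $f$ is an isomorphism of parabolic bundles.*

*Proof.* The determinant of $f$ has $\deg V'-\deg V$ zeros. At least $\kappa_x=\dim\ker f(x)$ of them are at $x$. The total weight of $\operatorname{im}f(x)$ is at least that of $V(x)/\ker f(x)$. If $\kappa_x>0$, the total weight of the cokernel strictly exceeds that of the kernel minus $\kappa_x$. Adding these statements gives the inequality. In the case of equality $\det f$ has no zeros and the total weights agree, so the filtrations agree. ∎

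## Appendix C. Dimension count for isotropic subbundles

Let $W$ be isotropic, of rank $m\ge1$ and degree $-d$. Put

$$
W_0=W^\perp/W,\qquad W_-=E/W^\perp .
$$

These have ranks $n-2m$ and $m$, and degrees $0$ and $d$. Writing $\mathcal Hom$ for the bundle of linear maps, the Riemann-Roch theorem gives

$$
(h^0-h^1)\big(\mathcal Hom(W,W_0)\big)=(m+d)(n-2m). \tag{C.1}
$$

A bundle map $W\to W_-$ is a family of bilinear pairings $B(z):W(z)\times W(-z)\to\mathbb C$. Write $W=\bigoplus_i\mathcal O(-d_i)$, with $d_i\ge0$ and $\sum d_i=d$. Then $\mathcal Hom(W,W_-)$ has $h^1=0$, and $B$ is a matrix of polynomials with $\deg B_{ij}\le d_i+d_j$. Counting coefficients gives

$$
\dim\{B:\ B(-z)^T=\pm B(z)\}=md+\tfrac12m(m\pm1). \tag{C.2}
$$

By (B.2), $B$ is a morphism exactly when, at each of the three points, $B(x)$ vanishes on pairs of vectors whose weights have a positive sum.

For two parabolic bundles let $\nu_x(V,V')$ be the number of pairs consisting of a weight of $V(x)$ and a strictly smaller weight of $V'(x)$. This is the number of linear conditions that a morphism must satisfy at $x$. Let $w_1,\dots,w_m$ be the weights of $W(0)$, and define

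$$
a=\sum_x\nu_x(W,W_0),\qquad b=\nu_1(W,W_-),\qquad e=\#\{i<j:\ w_i+w_j>0\}.
$$

Duality gives $\nu_x(W_0,W_-)=\nu_{-x}(W,W_0)$ and $\nu_{-1}(W,W_-)=b$.

**Lemma C.** *The real flags $F$ and $G$ can be chosen so that every nonzero isotropic subbundle satisfies*

$$
a+b+e\le(m+d)(n-2m)+md+\tfrac12m(m-1). \tag{C.3}
$$

*Proof.* Let $Y$ be the variety of pairs $U\subset U'$ of subspaces of dimensions $m$ and $n-m$. It has the involution $(U,U')\mapsto(U'^\perp,U^\perp)$, whose fixed set $Y^+$ is the Grassmannian of isotropic $m$-planes. On tangent vectors, represented by matrices $X$, the involution acts as $X\mapsto-\sigma X^T\sigma$. We use repeatedly that the fixed set of an involution on a smooth complex variety is smooth, with the invariant vectors as its tangent space.

*Step 1: the number of parameters.* The tangent bundle $TY$ is generated by global sections. Hence $H^1(f^*TY)=0$ for every map $f$ from the sphere to $Y$, and the maps of a given degree form a smooth variety with tangent space $H^0(f^*TY)$.

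Combine the involution of $Y$ with $z\mapsto-z$. The fixed maps are exactly the pairs $f=(W,W^\perp)$ with $W$ isotropic. Let $\mathcal M$ be their variety, for given $m$ and $d$. At such a map there is an exact sequence

$$
0\to\mathcal Hom(W,W_0)\oplus\mathcal Hom(W_0,W_-)\to f^*TY\to\mathcal Hom(W,W_-)\to0. \tag{C.4}
$$

The involution exchanges the two summands on the left. On the right it acts as $B(z)\mapsto-B(-z)^T$. Take invariants in the cohomology sequence and use (C.1) and (C.2). This shows that $\dim\mathcal M$ is the right side of (C.3).

*Step 2: the number of conditions.* For $x=1,0$ let $Z_x\subset Y$ be the orbit of $f(x)$ under the stabilizer in $GL_n(\mathbb C)$ of the filtration at $x$. Choose a basis adapted to both the filtration and $f(x)$. The normal space of $Z_x$ then has a basis consisting of the matrix units in the three blocks of (C.4) that strictly lower the weight. Thus $Z_1$ has codimension

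$$
\nu_1(W,W_0)+\nu_{-1}(W,W_0)+b.
$$

By (B.2), $Z_0$ is stable under the involution. The codimension of $Z_0\cap Y^+$ in $Y^+$ is therefore the dimension of the invariant part of the normal space of $Z_0$. The two exchanged blocks contribute $\nu_0(W,W_0)$, and the antisymmetric part of the last block contributes $e$. Altogether $Z_1\times(Z_0\cap Y^+)$ has codimension $a+b+e$ in $Y\times Y^+$.

*Step 3: general position.* The connected group $GL_n(\mathbb C)\times SO(\sigma,\mathbb C)$ acts transitively on each component of $Y\times Y^+$, and it moves the pair $(F,G)$. Apply Kleiman's theorem [17] to the map $f\mapsto(f(1),f(0))$ on $\mathcal M$. A general translate of a subvariety whose codimension exceeds $\dim\mathcal M$ has empty preimage.

There are countably many choices of $m$, $d$ and the orbits. Hence (C.3) holds for all translates of $(F,G)$ outside countably many proper algebraic subsets of the group. Each of these meets the real form $GL_n(\mathbb R)\times SO(N_1,N_2)$ in a set of measure zero. A real translate can therefore be chosen. ∎

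## Appendix D. Polystability

From now on $F$ and $G$ are as in Lemma C. The next proof rests on comparing the two signs in (C.2). A related comparison of symmetric and antisymmetric forms was used for the additive eigenvalue problem by Belkale and Kumar [18].

**Lemma D.** *The bundle $E$ is a direct sum of stable parabolic bundles of parabolic degree zero. Here stable means that every nonzero proper subbundle has negative parabolic degree.*

*Proof. Step 1: maximal subbundles.* Subbundles of $E$ have non-positive degree and finitely many possible lists of weights. Hence $\operatorname{pdeg}$ attains a maximum $M\ge0$ on them, the zero subbundle included. Call a subbundle *maximal* if it attains $M$.

Define sums and intersections of subbundles at generic $z$, and extend them to subbundles. Lemma B, applied to $V/(V\cap V')\to(V+V')/V'$, gives

$$
\operatorname{pdeg}(V\cap V')+\operatorname{pdeg}(V+V')\ge\operatorname{pdeg}V+\operatorname{pdeg}V'.
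$$

So an intersection of maximal subbundles is maximal. By (B.3), $V^\perp$ is maximal whenever $V$ is.

Suppose that $M>0$, and let $W$ be the smallest maximal subbundle. Then $W\ne0$ and $W\subset W^\perp$. Every nonzero quotient of $W$ has positive parabolic degree. Every subbundle of $E/W$ or $E/W^\perp$ has non-positive parabolic degree. A nonzero morphism would give a generically invertible morphism from such a quotient to such a subbundle. By Lemma B,

$$
\text{there is no nonzero morphism from }W\text{ to }E/W,\ W_0\text{ or }W_-. \tag{D.1}
$$

*Step 2: all weights of $W(0)$ are positive.* The morphisms $W\to W_0$ are cut out of the bundle maps by $a$ linear conditions. By (C.1) and (D.1),

$$
(m+d)(n-2m)\le a. \tag{D.2}
$$

Next consider the pairings with $B(-z)^T=B(z)$. To be a morphism, such a pairing must satisfy $b$ conditions at $z=1$. The conditions at $z=-1$ then hold by symmetry. At $z=0$ the matrix $B(0)$ is symmetric, so there are $e+m_+$ conditions, where $m_+$ is the number of positive $w_i$. By (C.2) and (D.1),

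$$
md+\tfrac12m(m+1)\le b+e+m_+. \tag{D.3}
$$

Adding (D.2) and (D.3) and comparing with (C.3) gives $m\le m_+$. Thus all the $w_i$ are positive, and equality holds in (D.2) and (D.3). We obtain

$$
e=\tfrac12m(m-1),\qquad b=md,\qquad a=(m+d)(n-2m). \tag{D.4}
$$

*Step 3: a violated inequality.* The weights of $W$ at $1$, $-1$ and $0$ are now $\alpha_i$ $(i\in I)$, $-\alpha_j$ $(j\in J)$ and $\gamma_k$ $(k\in K)$, with $K\subset\{1,\dots,N\}$. The three orbit closures of Lemma A are translates of $\Omega_I$, $\Omega_{J^*}$ and $\Omega_K$. By (D.4), the target of the map (A.3) has dimension

$$
\sum_x\nu_x(W,E/W)=a+2b+m^2=m(n-m)+nd,
$$

which is the dimension of its source. Its kernel consists of the morphisms $W\to E/W$, and vanishes by (D.1). So (A.3) is bijective, and Lemma A gives $c(I,J,K;d)\ne0$.

The sets $I$ and $J$ are disjoint because $W$ is isotropic. The number $b=md$ counts the pairs in $I\times J$ with $i<j$. Hence (6) holds, and (A.1) is one of our assumed inequalities. It states that

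$$
M=\operatorname{pdeg}W=\alpha_I-\alpha_J+\gamma_K-d\le0,
$$

a contradiction. Therefore $M=0$.

*Step 4: splitting.* Let $\operatorname{pdeg}V=0$. Then $V\cap V^\perp$ is maximal and isotropic, so it is zero by (B.4). By Lemma B, $V\oplus V^\perp\to E$ is an isomorphism. Thus every subbundle of parabolic degree zero is a direct summand of $E$, and hence of any summand containing it. Induction on the rank completes the proof. ∎

## Appendix E. Construction of the symmetric scattering matrix

We use the Mehta-Seshadri theorem [19] in the following form. See [20] for real weights and arbitrary genus, and section 5 of [9] for weights outside $[0,1)$.

*Suppose that a parabolic bundle is a direct sum of stable ones of parabolic degree zero, and that its weights at each point differ by less than one. Then it has a logarithmic connection, with poles only at the marked points, whose monodromy preserves a positive definite Hermitian form. Each residue is diagonalizable, and its eigenspaces with eigenvalues $\ge w$ span the subspace of weight $\ge w$.*

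This connection is unique. Given two, view the identity map as a holomorphic section of the unitary flat bundle of maps between them. Near $x$, use frames in which the connections are diagonal. An entry $h(z)$ from weight $w$ to weight $w'$ then has norm of order $|h(z)|\,|z-x|^{w'-w}$. If $w'<w$ we have $h(x)=0$ and $w-w'<1$, so the norm is bounded. The squared norm is subharmonic, hence constant, and the section is parallel.

On our trivial bundle the connection is a Fuchsian system, regular at infinity:

$$
\Psi'(z)=-\Big(\frac{A_1}{z-1}+\frac{A_{-1}}{z+1}+\frac{A_0}{z}\Big)\Psi(z),\qquad\Psi(\infty)=1.
$$

The functions $\overline{\Psi(\bar z)}$ and $\sigma(\Psi(-z)^T)^{-1}\sigma$ solve the systems with residues $\overline{A_x}$ and $-\sigma A_{-x}^T\sigma$. Both systems have unitarizable monodromy. They define the same filtrations as the original system, the first because the flags are real and the second by (B.2). By uniqueness all three systems coincide.

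Let $R$ be the monodromy along the loop which comes from infinity along the positive real axis and encircles $1$ counterclockwise. Let $R_-$ belong to the image of this loop under $z\mapsto-z$. Complex conjugation reverses both loops. The two symmetries therefore give

$$
\overline R=R^{-1},\qquad \overline{R_-}=R_-^{-1},\qquad R_-=\sigma(R^T)^{-1}\sigma=\sigma R^\dagger\sigma. \tag{E.1}
$$

The local monodromy at $x$ is conjugate to $e^{-2\pi iA_x}$. Hence $R$ has the eigenvalues $e^{-2\pi i\alpha_j}$. The product of the two loops is freely homotopic to a loop around $0$, so $RR_-$ has the eigenvalues (3).

It remains to make $R$ unitary while keeping (E.1). Let $H>0$ be an invariant form, so that $R^\dagger HR=R_-^\dagger HR_-=H$. By (E.1), $\overline H$ is also invariant. Replacing $H$ by $H+\overline H$, we may take it real. Again by (E.1), $H'=\sigma H^{-1}\sigma$ is invariant.

Let $H_0$ be the geometric mean of $H$ and $H'$,

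$$
H_0=H^{1/2}\big(H^{-1/2}H'H^{-1/2}\big)^{1/2}H^{1/2}.
$$

This mean is symmetric in its two arguments and commutes with congruence and inversion [21]. So $H_0$ is real and invariant, and $\sigma H_0^{-1}\sigma=H_0$. Its positive square root $Q$ is real and satisfies $\sigma Q\sigma=Q^{-1}$. Put

$$
S=e^{i\theta_{\rm av}}\,QRQ^{-1}.
$$

This matrix is unitary. It satisfies $\overline S=S^{-1}$, so it is symmetric, and its eigenphases are $\theta$. Finally,

$$
\sigma S^\dagger\sigma=e^{-i\theta_{\rm av}}\,QR_-Q^{-1},
$$

so $S\sigma S^\dagger\sigma=QRR_-Q^{-1}$ has the eigenvalues (3). By section 2 the transmission angles of $S$ are $\varphi$. This proves (b) and completes the proof of Theorem 1. ∎

## Appendix F. Characters and spherical functions

We use the harmonic analysis of the complex Grassmannian [22]. The representations $\pi_\lambda$ of section 5 are exactly the irreducible representations of $U(n)$ with a unit vector $v_\lambda$ fixed by $U(N_1)\times U(N_2)$. This vector is unique up to a phase, and $\langle v_\lambda,\pi_\lambda(S)v_\lambda\rangle=\Phi_\lambda(T)$. In the UE the functions $\sqrt{D_\lambda}\,\Phi_\lambda$ are an orthonormal basis for the functions of $T$. The irreducible characters are an orthonormal basis for the functions of the eigenphases.

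**Dimension estimates.** Let $a_1,\dots,a_{n-1}$ be the differences of consecutive entries of the highest weight. The first $N$ of them determine $\lambda$. As in [23], Weyl's formula and the arithmetic-geometric mean inequality give

$$
D_\lambda=\prod_{i<j}\Big(1+\frac{a_i+\dots+a_{j-1}}{j-i}\Big)\ge\prod_{k=1}^N(1+a_k)^{u_k},\qquad u_k=\sum_{i\le k<j}\frac1{j-i}.
$$

For $k\le N$ we have $u_k\ge1+\frac12+\dots+\frac1{n-1}$ and $u_k\ge k(n-k)/n\ge k/2$. Also $\sum_\lambda D_\lambda^{-s}\le\prod_{k\le N}\zeta(su_k)$ whenever all $su_k>1$. Hence $\sum D_\lambda^{-1}$ is finite for $n\ge3$, and $\sum D_\lambda^{-1/6}$ is bounded uniformly for large $n$.

Weyl's formula also shows that $D_\lambda$ increases with each difference $\lambda_k-\lambda_{k+1}$. For $\lambda\ne0,(1)$ it is therefore at least one of

$$
D_{(2)}=\tfrac14n^2(n-1)(n+3),\qquad D_{(1^k)}=\binom{n+1}{k}^2\,\frac{n+1-2k}{n+1}\quad(2\le k\le N).
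$$

For $n\ge3$ each of these is at least $n^2(n+1)/4>D_{(1)}$. It follows that

$$
\sum_{\lambda\neq0,(1)}D_\lambda^{-1}\le(4/n^3)^{5/6}\sum_\lambda D_\lambda^{-1/6}=O(n^{-5/2}). \tag{F.1}
$$

**Proof of Theorem 3.** Let $\chi$ be an irreducible character. By Schur orthogonality, the UE average $\langle\bar\chi\,\Phi_\lambda\rangle$ equals $1/D_\lambda$ if $\chi=\chi_\lambda$ and vanishes otherwise.

The terms of the series in (12) are orthogonal with respect to $P(\theta)P(T)$, with squared norms $1/D_\lambda$. So the series converges. Both sides of (12) give the same integral for every product $\bar\chi\,\Phi_\lambda$. These products span a dense space of continuous functions, which proves (12). Equation (13) follows from (F.1).

In the two orthonormal bases the matrix of correlations is diagonal, with entries $D_\lambda^{-1/2}$. Apart from the constant, the largest entry belongs to $\lambda=(1)$. With (11) this gives the statement on correlation coefficients. ∎

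**Proof of (14).** We can write $S(0)=V\omega(V)^{-1}$, with $V$ Haar distributed. For the OE, $\omega(V)=\overline V$. For the SE, $\omega(V)=Z\overline VZ^{-1}$, where $Z$ is block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. In both cases $\omega$ is an involutive automorphism which preserves $U(N_1)\times U(N_2)$.

The representation $\pi_\lambda$ is equivalent to its complex conjugate. Hence there is a unitary $\Theta$ with $\pi_\lambda(\omega(V))=\Theta\pi_\lambda(V)\Theta^{-1}$. Since $v_\lambda$ is unique, we may normalize $\Theta$ by $\Theta v_\lambda=v_\lambda$. Schur's lemma then gives $\Theta^2=1$ and

$$
\langle\pi_\lambda(S(0))\rangle=\int\pi_\lambda(V)\,\Theta\,\pi_\lambda(V)^{-1}\,\Theta\,dV=\eta\,\Theta,\qquad\eta=\frac{\mathrm{tr}\,\Theta}{D_\lambda}.
$$

The Brownian motion multiplies this average by a scalar $e^{-\varepsilon_\lambda\tau}$. Taking the matrix element at $v_\lambda$ and the trace, we find

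$$
\langle\Phi_\lambda\rangle_\tau=\eta\,e^{-\varepsilon_\lambda\tau},\qquad\langle\chi_\lambda\rangle_\tau=D_\lambda\,\eta^2e^{-\varepsilon_\lambda\tau}.
$$

These two formulas give (14). ∎
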